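# THE EXACT WORST-CASE COST OF BUDGET CUTS IN NONSTATIONARY FINITE-HORIZON RESTLESS MULTI-ARMED, MULTI-ACTION BANDITS

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90C31, 90B36, 60J10

## 1. Improvement of Lemma 1 in Zayas-Cabán *et al.* (2023) [2]

Zayas-Cabán, Jasin, and Wang [1] control restless bandits through a linear program (LP) in which each activation budget $b_t$ is lowered by a buffer $\epsilon_t$. Their guarantees depend on how much this raises the optimal value $V^D$. Lemma 2 of [1] asserted that

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le M\sum_{t=1}^T\epsilon_t, \tag{1}$$

with $M$ independent of the horizon $T$. The corrigendum [2] withdrew (1) in favor of the following statement, whose notation is explained in Section 2.

**Lemma 1 in [2] (restated).** *For $\epsilon_{\max}\le b_{\min}$,*

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le \epsilon_{\max}\frac{b_{\max}}{b_{\min}}\left(c_{\max}\sum_{t=1}^T\delta^{t-1}+2\delta^T\phi\right). \tag{2}$$

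This bound is also false in general: a two-state example in Section 2 exceeds it by the factor $(T+1)/2$. In this note we determine the smallest valid bound. For arbitrary budgets, cuts, and population sizes, we prove that

$$\max_{\text{instances}}\big[V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\big]=c_{\max}\sum_{t=1}^T\delta^{t-1}L_t+\alpha\delta^T\phi L_T. \tag{3}$$

The numbers $L_t$ come from an explicit water-filling recursion. The parameter $\alpha\in[0,1]$ is a mixing coefficient, and $\alpha=1$ imposes no assumption. For a constant population $N$, budget $b\le N$, and cut $\varepsilon$, the recursion gives

$$L_t=\varepsilon\min\{N/b,\ 1+\alpha+\dots+\alpha^{t-1}\}. \tag{4}$$

We also find the exact worst case with several weighted budgets, and the exact price of a cut when the passive transition matrix is given. Finally, we settle when the two earlier bounds can be guaranteed from that matrix. Without discounting, (1) holds precisely when it is irreducible and aperiodic, and (2) holds up to a constant precisely when it has one recurrent class.

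General LP theory gives Lipschitz continuity in the right-hand side [3], with a constant that depends on the constraint matrix and hence on $T$. Later fluid policies [4, 5] have guarantees of square-root order in the number of bandits, which concern stochastic fluctuations rather than budget cuts. The closest estimates we know are those of Gast and Narasimha [6], who use an ergodicity coefficient to obtain horizon-free Lipschitz bounds in the initial distribution. Our condition on $\alpha$ is the one-step form of theirs. We know of no earlier exact worst-case formula for budget cuts.

Our construction refines the scaling argument of [2] by water-filling, a classical rule in online allocation [7]. Banerjee, Deo-Campo Vuong, and Kleinberg [8] prove that rule minimax optimal for online fractional allocation using majorization. We use the same order, but must carry it through Markov transitions, and our lower bound must hold against a controller that knows the whole instance. Section 5 combines the virtual-bandit idea of [9] with hitting times of moving targets, as studied in [10, 11].

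Section 2 defines the LP. Section 3 proves (3), Section 4 treats several budgets, and Section 5 treats a given passive matrix. Section 6 describes the consequences for [1].

## 2. The linear program

There are states $j=1,\dots,J$ and actions $a=0,\dots,A$, where action $0$ is passive. In period $t$, action $a$ in state $i$ costs $c_i^a(t)\in[0,c_{\max}]$ and leads to state $j$ with probability $p_{ij}^a(t)$. An instance is *homogeneous* if these quantities do not depend on $t$, as in [2].

A mass $\lambda_{jt}\ge0$ arrives in state $j$ in period $t$, and we count the initial population in $\lambda_{j1}$. The population in period $t$ is $N_t=\sum_{s\le t}\sum_j\lambda_{js}$, with $N_0=0$.

A *flow* is an array $x\ge0$ satisfying, for $t=1,\dots,T$,

$$\sum_a x_j^a(t)=y_j(t),\qquad\text{where}\quad y_j(t)=\lambda_{jt}+\sum_{i,a}x_i^a(t-1)p_{ij}^a(t-1)$$

and $x(0)=0$. The same formula defines $y(T+1)$, with $\lambda_{j,T+1}=0$. Given a discount factor $\delta\in[0,1]$, a set of states $\mathbb U$, and $\phi,m\ge0$, the cost of a flow is

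$$C(x)=\sum_{t=1}^T\delta^{t-1}\sum_{j,a}c_j^a(t)x_j^a(t)+\delta^T\phi\Big(\sum_{j\in\mathbb U}y_j(T+1)-m\Big)^+.$$

For $0\le\epsilon_t\le b_t$, the program of [2], with its auxiliary variable eliminated, is

$$\mathrm{LP}(\boldsymbol\epsilon):\quad V^D(\boldsymbol\epsilon)=\min\Big\{C(x):\ x\text{ is a flow},\ \sum_{j}\sum_{a\ge1}x_j^a(t)\le b_t-\epsilon_t\ \ \forall t\Big\}. \tag{5}$$

We write $\epsilon_{\max}$ and $b_{\max}$ for the largest cut and budget, and $b_{\min}$ for the smallest nonzero budget. Every flow is the array of expected state–action masses under the policy that chooses $a$ with probability $x_j^a(t)/y_j(t)$. We may therefore argue about individual bandits.

Throughout, $\alpha\in[0,1]$ is a number such that

$$\sum_j\big(p_{ij}^a(t)-p_{i'j}^0(t)\big)^+\le\alpha\qquad\forall i,i',a,t. \tag{6}$$

Every instance satisfies (6) with $\alpha=1$. For $z\in\mathbb R^T$ we put

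$$W(z)=c_{\max}\sum_{t=1}^T\delta^{t-1}z_t+\alpha\delta^T\phi z_T.$$

**Example 1.** A passive bandit in state 1 pays $1$ and stays there. An active one pays nothing and moves to state 2, which is absorbing and free. Let $\delta=1$, $\phi=0$, $\lambda_{2t}=0$, and $\lambda_{1t}=b_t=1$. Then $V^D(\mathbf0)=0$. Under LP$(\boldsymbol\epsilon)$, the passive mass in state 1 in period $t$ is at least $\sum_{s\le t}\epsilon_s$, with equality if the whole budget is always spent on state 1. Hence

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf0)=\sum_{t=1}^T(T+1-t)\epsilon_t.$$

For $\epsilon_t\equiv\varepsilon$ this is $\varepsilon T(T+1)/2$, whereas (2) gives $\varepsilon T$.

The proof in [2] fails where it bounds $\sum_jc_j^0[\tilde x_j^0(t)-x_j^0(t)]$ by $c_{\max}$ times the sum of the differences. Some of those differences can be negative.

## 3. The exact bound

If $b_t>N_t$, replacing $(b_t,\epsilon_t)$ by $(N_t,(\epsilon_t-b_t+N_t)^+)$ changes neither LP$(\mathbf0)$ nor LP$(\boldsymbol\epsilon)$. In this section we may therefore assume $b_t\le N_t$.

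A *profile* is a finitely supported function $\nu:[0,1]\to[0,\infty)$. We call $\nu(f)$ its mass at *level* $f$, and set

$$|\nu|=\sum_f\nu(f),\qquad \Psi_\nu(u)=\sum_f(f-u)^+\nu(f).$$

A level will represent the fraction of a planned mass that the cuts have displaced. Let $R_h\nu$ be the profile obtained by raising all mass below level $h$ to level $h$. A profile $\nu^-\le\nu$ is a *lower part* of $\nu$ if, for some $q\in[0,1]$, it is supported in $[0,q]$ and $\nu-\nu^-$ is supported in $[q,1]$. There is exactly one lower part of each mass in $[0,|\nu|]$.

Start with $\mu_0=0$. For $t=1,\dots,T$, put

$$\nu_t=\alpha\mu_{t-1}+(N_t-\alpha N_{t-1})\mathbf 1_0, \tag{7}$$

where $\mathbf 1_0$ is a unit mass at level $0$. Let $\nu_t^-$ be the lower part of $\nu_t$ of mass $b_t$, and let $\nu_t^+=\nu_t-\nu_t^-$. Define

$$h_t=\min\Big\{h\in[0,1]:\sum_f\max\{f,h\}\,\nu_t^-(f)\ge\epsilon_t\Big\},\qquad \mu_t=\nu_t^++R_{h_t}\nu_t^-,\qquad L_t=\Psi_{\mu_t}(0). \tag{8}$$

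By continuity, the inequality defining $h_t$ is an equality when $h_t>0$. The profile $\mu_t$ has mass $N_t$ and at most $t+1$ levels, so $L=(L_1,\dots,L_T)$ can be computed in $O(T^2)$ operations.

**Theorem 1.** *Fix $T,\delta,\phi,c_{\max},\alpha$, populations $N_1\le\dots\le N_T$, and $0\le\epsilon_t\le b_t\le N_t$. Every instance with these parameters satisfies*

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf0)\le W(L).$$

*Equality holds for some instance with two actions. If $\alpha=1$, that instance can be taken homogeneous.*

For proportional cuts $\epsilon_t=\rho b_t$, only the levels $0$ and $\rho$ occur, and (8) reduces to $L_t=\min\{\rho N_t,\alpha L_{t-1}+\epsilon_t\}$ with $L_0=0$. This gives (4).

The proof uses two constructions, both of which are used again in Section 4. The first turns a flow $x$ into a *repaired* flow $\tilde x$, one period at a time. Suppose that $\tilde x$ is defined before period $t$, so that its state masses $\tilde y(t)$ are known. Let

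$$g_j(t)=\big(1-\tilde y_j(t)/y_j(t)\big)^+,$$

with $g_j(t)=0$ if $y_j(t)=0$. Set $f_j^0(t)=g_j(t)$, and choose any $f_j^a(t)\in[g_j(t),1]$ for $a\ge1$. Suppressing $t$, define

$$w_j=\tilde y_j-\sum_a(1-f_j^a)x_j^a,\qquad \tilde x_j^a=(1-f_j^a)x_j^a+w_j\mathbb 1\{a=0\}. \tag{9}$$

Then $w_j\ge\tilde y_j-(1-g_j)y_j\ge0$ and $\sum_a\tilde x_j^a=\tilde y_j$, so $\tilde x$ is a flow. For $u\in[0,1]$, put

$$G_t(u)=\sum_j(g_j(t)-u)^+y_j(t),\qquad F_t(u)=\sum_{j,a}(f_j^a(t)-u)^+x_j^a(t).$$

The definitions of $g$ and $G$ also apply at time $T+1$.

**Lemma 1.** *Every repair satisfies $G_1=0$ and $G_{t+1}\le\alpha F_t$ for $t\le T$. Moreover,*

$$C(\tilde x)-C(x)\le W\big(F_1(0),\dots,F_T(0)\big).$$

*Proof.* Since $\tilde y(1)=y(1)$, we have $G_1=0$. Fix $t$. Both flows have total mass $N_t$, so $\sum_iw_i=F_t(0)$. Thus there is a convex combination $\pi$ of the passive transition rows such that $\sum_iw_ip_{ij}^0=F_t(0)\pi_j$.

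Put $e_{ij}^a=(p_{ij}^a-\pi_j)^+$. Then $e_{ij}^a\le p_{ij}^a$, and (6) together with convexity gives $\sum_je_{ij}^a\le\alpha$. By (9) and the flow equations,

$$y_j(t+1)-\tilde y_j(t+1)=\sum_{i,a}f_i^ax_i^a(p_{ij}^a-\pi_j)\le\sum_{i,a}f_i^ax_i^ae_{ij}^a,\qquad y_j(t+1)\ge\sum_{i,a}x_i^ae_{ij}^a.$$

It follows that

$$G_{t+1}(u)=\sum_j\big((1-u)y_j(t+1)-\tilde y_j(t+1)\big)^+\le\sum_j\sum_{i,a}(f_i^a-u)^+x_i^ae_{ij}^a\le\alpha F_t(u).$$

The undiscounted cost in period $t$ increases by

$$\sum_jc_j^0w_j-\sum_{j,a}c_j^af_j^ax_j^a\le c_{\max}F_t(0).$$

At time $T+1$ the two flows have equal total mass, so

$$\sum_{j\in\mathbb U}(\tilde y_j-y_j)\le\sum_j(\tilde y_j-y_j)^+=\sum_j(y_j-\tilde y_j)^+=G_{T+1}(0)\le\alpha F_T(0).$$

The terminal cost therefore increases by at most $\alpha\delta^T\phi F_T(0)$. □

The second construction produces an instance that forces a prescribed sequence of profiles.

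**Lemma 2.** *Let $\mu_0=0$, and let $\nu_t$ be given by (7). Suppose that, for each $t$,*

$$\nu_t=\sum_{k=0}^K\nu_{tk},\qquad \mu_{tk}=R_{h_{tk}}\nu_{tk},\qquad \mu_t=\sum_{k=0}^K\mu_{tk},$$

*where the $\nu_{tk}$ are profiles, $1\ge h_{t1}\ge\dots\ge h_{tK}\ge h_{t0}=0$, and every $\nu_{t1}+\dots+\nu_{tk}$ is a lower part of $\nu_t$. There is a two-action model satisfying (6), with populations $N_t$ and disjoint groups of states numbered $1,\dots,K$, that has the following properties.*

*(a) Some flow of cost zero activates mass $|\nu_{tk}|$ in group $k$ in period $t$, and activates nothing else.*

*(b) Suppose that a flow activates at most $\sum_f(1-f)\mu_{tk}(f)$ in group $k$ in period $t$ whenever $h_{tk}>0$ and $\nu_{tk}\ne0$. Then its cost is at least $W(\Psi_{\mu_1}(0),\dots,\Psi_{\mu_T}(0))$.*

*Proof.* The states are a failure state $\dagger$ and the pairs $(f,k)$, where $0\le k\le K$ and $f$ ranges over the finitely many values $h_{tk'}$. Group $k$ consists of the pairs with second coordinate $k$.

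A bandit that *enters period $t$ at level $f$* is placed in $(f,k)$ with probability $\kappa_{tk}(f)=\nu_{tk}(f)/\nu_t(f)$. If $\nu_t(f)=0$ or $t=T+1$, it is placed in $(f,0)$. The arrivals, of mass $N_t-N_{t-1}$, enter at level $0$.

Call a bandit *lost* in period $t$ if it is in $\dagger$, or if it is passive in a state $(f,k)$ with $k\ge1$. Lost bandits pay $c_{\max}$, and all others pay nothing. The transitions are as follows.

- With probability $1-\alpha$, any bandit enters the next period at level $0$.
- With probability $\alpha$, a lost bandit moves to $\dagger$, and any other bandit in $(f,k)$ enters the next period at level $\max\{f,h_{tk}\}$.

Take $\mathbb U=\{\dagger\}$ and $m=0$. All transition rows of a period share a component of mass $1-\alpha$, so (6) holds.

For a given flow, let $\nu_t'$ be the profile of entry levels in period $t$. Let $\mu_t'$ be the profile of the levels $\max\{f,h_{tk}\}$ among bandits not lost in that period, with $\mu_0'=0$. These profiles also satisfy (7). By induction, $\nu_t'\le\nu_t$ and $\mu_t'\le\mu_t$. Equality holds if exactly the groups $1,\dots,K$ are activated, and then no bandit is lost. This proves (a).

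Now take a flow as in (b). A group with $\nu_{tk}=0$ is empty, so the activation bound holds for it as well. We prove by induction that

$$\sum_f\psi(f)\mu_t'(f)\le\sum_f\psi(f)(1-f)\mu_t(f)\qquad\text{for all nondecreasing }\psi\ge0. \tag{10}$$

This is trivial for $t=0$. If it holds at $t-1$, it also holds for the pair $(\nu_t',\nu_t)$, because (7) adds the same mass at level $0$ to both profiles. Since there are finitely many levels, it suffices to prove (10) for $\psi(f)=\mathbb 1\{f\ge u\}$.

Let $S=\{k:h_{tk}\ge u,\ h_{tk}>0\}$, a possibly empty initial segment of $\{1,\dots,K\}$. Then $\sum_{k\in S}\nu_{tk}$ is a lower part of $\nu_t$. Consequently

$$\chi(f)=\mathbb 1\{f\ge u\}\sum_{k\notin S}\kappa_{tk}(f)$$

is nondecreasing on the support of $\nu_t$, which contains that of $\nu_t'$.

For $k\in S$, only activated bandits avoid being lost, and $\mu_{tk}$ is supported in $[u,1]$. For $k\notin S$, the map $R_{h_{tk}}$ does not change a profile on $[u,1]$. Hence

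$$\begin{aligned}
\sum_{f\ge u}\mu_t'(f)&\le\sum_{k\in S}\sum_f(1-f)\mu_{tk}(f)+\sum_f\chi(f)\nu_t'(f)\\
&\le\sum_{k\in S}\sum_f(1-f)\mu_{tk}(f)+\sum_{k\notin S}\sum_{f\ge u}(1-f)\nu_{tk}(f)\\
&=\sum_{f\ge u}(1-f)\mu_t(f).
\end{aligned}$$

This proves (10). Taking $\psi=1$ shows that the mass lost in period $t$ is $N_t-|\mu_t'|\ge\Psi_{\mu_t}(0)$. A fraction $\alpha$ of the mass lost in period $T$ ends in $\dagger$, and (b) follows. □

*Proof of Theorem 1.* We begin with the upper bound. Repair an optimal flow $x$ of LP$(\mathbf0)$ using

$$f_j^a(t)=\max\{g_j(t),\eta_t\}\qquad(a\ge1),$$

where $\eta_t\in[0,1]$ is the least value for which $\tilde x(t)$ meets the budget $b_t-\epsilon_t$. This value exists because $\eta_t=1$ activates nothing. If $\eta_t>0$, the budget is met with equality. The repaired flow is feasible for LP$(\boldsymbol\epsilon)$, so by Lemma 1 it suffices to prove

$$F_t(u)\le\Psi_{\mu_t}(u)\qquad\forall u\in[0,1]. \tag{11}$$

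We use induction, with $F_0=0$. The hypothesis at $t-1$ and Lemma 1 give $G_t\le\alpha\Psi_{\mu_{t-1}}=\Psi_{\nu_t}$. If $u\ge\eta_t$, then

$$F_t(u)=G_t(u)\le\Psi_{\nu_t}(u)\le\Psi_{\mu_t}(u).$$

Suppose that $u<\eta_t$, and let $B\le b_t$ be the active mass of $x(t)$. The reduced budget is tight, so the active actions contribute exactly $B(1-u)-(b_t-\epsilon_t)$ to $F_t(u)$. For any $v\in[u,1]$, the passive action contributes at most $(N_t-B)(v-u)+G_t(v)$. The sum of these two expressions is nondecreasing in $B$, because $v\le1$. Replacing $B$ by $b_t$ gives

$$F_t(u)\le[\epsilon_t-ub_t]+\big[(N_t-b_t)(v-u)+\Psi_{\nu_t}(v)\big].$$

By (8), the first bracket is at most $\Psi_{R_{h_t}\nu_t^-}(u)$. Choose a level $q$ separating $\nu_t^-$ from $\nu_t^+$, and take $v=\max\{u,q\}$. Since $|\nu_t^+|=N_t-b_t$, the second bracket then equals $\Psi_{\nu_t^+}(u)$. Adding the two proves (11).

For the lower bound, apply Lemma 2 with $K=1$, $\nu_{t1}=\nu_t^-$, and $h_{t1}=h_t$. Part (a) gives $V^D(\mathbf0)=0$. When $h_t>0$, the activation bound in part (b) equals $b_t-\epsilon_t$. Thus part (b) applies to every feasible flow of LP$(\boldsymbol\epsilon)$, and $V^D(\boldsymbol\epsilon)\ge W(L)$.

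Finally, appending the period number to the state makes this instance homogeneous without changing either LP value. When $\alpha=1$, condition (6) remains true. □

The repair in period $t$ uses neither the costs nor any later cut. Advance knowledge of the cuts therefore does not reduce the worst-case loss.

## 4. The exact bound with several budgets

We now replace the budget constraint in (5) by

$$\sum_j\sum_{a\ge1}r_{kj}^a(t)x_j^a(t)\le b_{kt}-\epsilon_{kt},\qquad k=1,\dots,K. \tag{12}$$

Consumptions are non-negative, and units are chosen so that every nonzero $r_{kj}^a(t)$ is at least $1$. Let $0\le\epsilon_{kt}\le b_{kt}$, and put $\rho_{kt}=\epsilon_{kt}/b_{kt}$, with $0/0=0$. Starting from $\ell_0=0$, define

$$\ell_t(u)=\min\Big\{N_t,\ \alpha\ell_{t-1}(u)+\sum_kb_{kt}\mathbb 1\{\rho_{kt}>u\}\Big\},\qquad \bar L_t=\int_0^1\ell_t(u)\,du. \tag{13}$$

**Theorem 2.** *Fix $T,\delta,\phi,c_{\max},\alpha$, the populations, the budgets, and the cuts. Over all instances with constraints (12), the maximum of $V^D(\boldsymbol\epsilon)-V^D(\mathbf0)$ is $W(\bar L)$.*

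*Proof.* Repair an optimal flow of LP$(\mathbf 0)$ by taking $f_j^a(t)$ to be the largest of $g_j(t)$ and the numbers $\rho_{kt}$ with $r_{kj}^a(t)>0$. The use of resource $k$ is then at most $(1-\rho_{kt})b_{kt}$, so the repaired flow is feasible.

We show by induction that $F_t(u)\le\int_u^1\ell_t$. Let $\zeta_t$ be the second argument of the minimum in (13). It is nonincreasing, and $\zeta_t(1)=0$. The mass that uses resource $k$ under $x$ is at most $b_{kt}$. Hence, for $v\in[u,1]$,

$$\begin{aligned}
F_t(u)&\le N_t(v-u)+F_t(v)\\
&\le N_t(v-u)+G_t(v)+\sum_kb_{kt}(\rho_{kt}-v)^+\\
&\le N_t(v-u)+\int_v^1\zeta_t,
\end{aligned}$$

where the last step uses Lemma 1 and the induction hypothesis. For $v=\inf\{z\in[u,1]:\zeta_t(z)\le N_t\}$, the last expression equals $\int_u^1\ell_t$. The upper bound follows from Lemma 1.

For the lower bound we build profiles for Lemma 2. In period $t$, number the resources so that $\rho_{1t}\ge\dots\ge\rho_{Kt}$, and set $h_{tk}=\rho_{kt}$. For $k=1,\dots,K$ in turn, remove a lower part $\nu_{tk}$ from what remains of $\nu_t$. Its mass is the smaller of $b_{kt}$ and the remaining mass strictly below level $\rho_{kt}$. The final remainder is $\nu_{t0}$.

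We claim that $\sum_{f>u}\mu_t(f)=\ell_t(u)$. By induction, $\nu_t$ has mass $\alpha\ell_{t-1}(u)$ above $u$. The parts with $\rho_{kt}>u$ together form a lower part, of mass $Q$ say, and they are raised above $u$. No other mass crosses $u$. Thus the mass of $\mu_t$ above $u$ is

$$\min\{N_t,\ \alpha\ell_{t-1}(u)+Q\}\le\ell_t(u).$$

If each of these parts has mass $b_{kt}$, equality holds. Otherwise one of them took all the remaining mass below a level greater than $u$. The left side is then $N_t$, and equality holds again. This proves the claim, and integrating gives $\Psi_{\mu_t}(0)=\bar L_t$.

In the model of Lemma 2, let an activation in group $k$ consume $b_{kt}/|\nu_{tk}|\ge1$ units of resource $k$ whenever $\nu_{tk}\ne0$. Set all other consumptions to zero. Part (a) gives $V^D(\mathbf0)=0$. The reduced budget limits the active mass in such a group to

$$(1-\rho_{kt})|\nu_{tk}|=\sum_f(1-f)\mu_{tk}(f).$$

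Part (b) now gives $V^D(\boldsymbol\epsilon)\ge W(\bar L)$. □

Theorem 2 also bounds the original program (5), though Theorem 1 can be strictly smaller there. For $\alpha=1$, $N_1=N_2=3$, $\mathbf b=(2,2)$, and $\boldsymbol\epsilon=(2,1)$, we have $L_2=2$ and $\bar L_2=5/2$. The following simpler estimates are often enough.

**Corollary 1.** *For the program (5), $V^D(\boldsymbol\epsilon)-V^D(\mathbf0)\le W(z)$, where*

$$z_t=\min\Big\{\sum_{s\le t}\alpha^{t-s}\epsilon_s,\ \ N_t\max_{s\le t}\frac{\epsilon_s}{b_s}\Big\}.$$

*In particular, if $\alpha\delta<1$, then*

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf0)\le\Big(\frac{c_{\max}}{1-\alpha\delta}+\phi\Big)\sum_{t=1}^T\delta^{t-1}\epsilon_t. \tag{14}$$

*Proof.* Dropping the cap $N_t$ in (13) gives $\bar L_t\le\alpha\bar L_{t-1}+\epsilon_t$. Also, $\ell_t\le N_t$, and $\ell_t(u)=0$ for $u\ge\max_{s\le t}\epsilon_s/b_s$. Hence $\bar L_t\le z_t$. Using the first term of the minimum and exchanging the order of summation gives (14). □

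## 5. The exact bound for a given passive matrix

We return to (5) and fix the passive transitions, so that $p^0(t)=P$ for all $t$. For a sequence of states $v=(v_0,v_1,\dots)$, let $X$ be a Markov chain with matrix $P$ started at $v_0$, and let

$$\tau_v=\inf\{s\ge1:X_s=v_s\}$$

be the time at which it catches the moving target $v$. Define

$$M_t=\max_v\Big\{c_{\max}\sum_{s=0}^{T-t}\delta^{t+s-1}\,\mathbb P(\tau_v>s)+\delta^T\phi\,\mathbb P(\tau_v>T+1-t)\Big\}.$$

The maximum exists because only finitely many entries of $v$ matter.

**Theorem 3.** *Every instance with passive matrix $P$ satisfies*

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf0)\le\sum_{t=1}^TM_t\epsilon_t.$$

*Over this class, in which costs and active transitions may depend on time, no coefficient $M_t$ can be lowered. In particular, for $\delta=1$, $\phi=0$, and $c_{\max}>0$, the best constant in (1) is $c_{\max}\sup_v\mathbb E\tau_v$.*

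*Proof.* The coefficients do not depend on the budgets, so we may make the cuts one at a time. Suppose that only $\epsilon_t$ is nonzero. Take a policy realizing an optimal flow of LP$(\mathbf0)$, and let $B$ be its active mass in period $t$. Mark a mass $\min\{\epsilon_t,B\}$ of those bandits, independently of their futures.

For a marked bandit, let $Y_s$ be the state it would have occupied in period $t+s$. Let $X$ be a $P$-chain started at $Y_0$, independent of the planned states and actions given $Y_0$. Keep the bandit passive, moving along $X$, until

$$\tau=\inf\{s\ge1:X_s=Y_s\}.$$

From period $t+\tau$ onward, let it follow $Y$ and the planned actions.

The event $\{\tau\le s\}$ depends only on the two paths up to time $s$. Every transition therefore has the correct conditional law, and the expected masses form a flow. Its active mass is $(B-\epsilon_t)^+\le b_t-\epsilon_t$ in period $t$ and has not increased in any other period. Thus it is feasible for LP$(\boldsymbol\epsilon)$.

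The cost of a marked bandit in period $t+s$ changes only if $\tau>s$. Its terminal state changes only if $\tau>T+1-t$. Conditional on $Y=v$, the time $\tau$ has the law of $\tau_v$. The total increase is therefore at most $M_t\epsilon_t$.

For sharpness, choose $v$ attaining $M_t$, and let the only arrival be a unit mass in state $v_0$ in period $t$. In period $t+s$, let action $1$ in state $v_s$ cost nothing and lead to $v_{s+1}$. Let every other state–action pair cost $c_{\max}$ and follow $P$. Set all budgets to $1$, let $m=0$, and let $\mathbb U$ contain every state except $v_{T+1-t}$. Then $V^D(\mathbf0)=0$.

Now let $\epsilon_t=1$ be the only cut. Under any feasible policy, a bandit follows $P$ and pays $c_{\max}$ in each period until it catches $v$. It ends in $\mathbb U$ if it has not done so by time $T+1$. Hence $V^D(\boldsymbol\epsilon)\ge M_t$. The last assertion follows by letting $T\to\infty$ in $M_1$. □

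We can now classify the two earlier bounds within the homogeneous model of [2]. Say that $P$ *admits* a bound if, for every homogeneous choice of active actions, costs, and terminal penalty, the bound holds with some $M$ independent of $T$, the arrivals, the budgets, and the cuts.

**Theorem 4.** *Let $\delta=1$.*

*(a) The matrix $P$ admits (1) if and only if it is irreducible and aperiodic.*

*(b) The matrix $P$ admits the bound $V^D(\boldsymbol\epsilon)-V^D(\mathbf0)\le MT\epsilon_{\max}b_{\max}/b_{\min}$ if and only if it has exactly one recurrent class.*

*Proof.* (a) If $P$ is irreducible and aperiodic, all entries of some power $P^k$ are at least some $p_*>0$. Checking the target every $k$ steps gives $\mathbb P(\tau_v>nk)\le(1-p_*)^n$. Theorem 3 then yields (1) with $M=c_{\max}k/p_*+\phi$.

Otherwise at least one of the following three cases occurs. In each, a unit mass starts in a state $i$, there are no later arrivals, $\phi=0$, and the only cut is $\epsilon_1=b_1=1$. Unless stated otherwise, every action costs $1$ and follows $P$.

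*Some state $i$ is transient.* Let action $1$ at $i$ be free and keep the bandit at $i$, and set all budgets to $1$. Then $V^D(\mathbf0)=0$. After the cut, the bandit never returns to $i$ with some probability $q>0$, so $V^D(\boldsymbol\epsilon)\ge qT$.

*There are distinct recurrent classes $E\ni i$ and $E'$.* Let action $1$ be free and lead into $E'$, and make all actions free on $E'$. Set $b_t=0$ for $t\ge2$. Then $V^D(\mathbf0)=0$ and $V^D(\boldsymbol\epsilon)=T$.

*The matrix is irreducible with period $D\ge2$.* Let $E_0\ni i,E_1,\dots,E_{D-1}$ be its cyclic classes, in order. Let action $1$ at $i$ keep the bandit at $i$, and let action $2$ be free on $E_0$. For $t\ge2$, set $b_t=1$ if $t\equiv2\pmod D$ and $b_t=0$ otherwise. Using action $1$ in period 1 puts the bandit in $E_0$ at every later time with positive budget, so $V^D(\mathbf0)\le T-(T-1)/D$. After the cut, it is in $E_1$ at all those times, so $V^D(\boldsymbol\epsilon)=T$.

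In each case the loss is unbounded in $T$, while $\sum_t\epsilon_t=1$.

(b) Suppose that $P$ has one recurrent class. The range of $I-P$ is then the hyperplane orthogonal to the unique stationary distribution. Hence the passive cost vector can be written as $c^0=\gamma\mathbf 1+\xi-P\xi$, and

$$\sum_{r<s}P^rc^0=s\gamma\mathbf 1+\xi-P^s\xi.$$

The passive costs accumulated from any two starting states therefore differ by at most $2(\max\xi-\min\xi)$, over any horizon. Put $M=c_{\max}+2(\max\xi-\min\xi)+\phi$.

Let $x$ be optimal for LP$(\mathbf0)$, and let $x^{(t)}$ agree with $x$ before period $t$ and be passive from then on. The flows $x^{(t)}$ and $x^{(t+1)}$ differ in the period-$t$ action of a mass at most $b_t$, and both are passive afterwards. Thus $C(x^{(t)})-C(x^{(t+1)})\le Mb_t$, and summing gives $C(x^{(1)})-C(x)\le MTb_{\max}$.

With $\rho=\max_t\epsilon_t/b_t$, the flow $(1-\rho)x+\rho x^{(1)}$ is feasible for LP$(\boldsymbol\epsilon)$; it is the flow constructed in [2]. Convexity of $C$ and the inequality $\rho\le\epsilon_{\max}/b_{\min}$ give the bound.

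If $P$ has at least two recurrent classes, use the second model in part (a) with $\lambda_{it}=b_t=\epsilon_t=1$ for all $t$. Then $V^D(\mathbf0)=0$ and $V^D(\boldsymbol\epsilon)=T(T+1)/2$, which is not $O(T)$. □

## 6. Consequences for the results in Zayas-Cabán *et al.* (2019) [1]

We revisit the uses of (2) listed in [2, Section 4]. There the system has scale $\theta$, and the buffers involve a tuning parameter $d$. Write $\sigma=\sqrt{d\,\theta\ln\theta}$ and $\Delta=V_\theta^D(\boldsymbol\epsilon)-V_\theta^D(\mathbf0)$. Our statements concern only the deterministic term $\Delta$; we do not re-examine the probabilistic estimates of [1].

**Theorem 1 in [1].** Here $\delta=1$, the population $N$ is fixed, and $\epsilon_{\max}=O(\sigma)$. Corollary 1 gives $\Delta\le(c_{\max}T+\phi)\epsilon_{\max}N/b_{\min}$. The estimate $\Delta=O(T\sigma)$ is therefore valid, with a constant that depends on $N/b_{\min}$ rather than $b_{\max}/b_{\min}$.

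**Propositions 1 and 2 in [1].** Here $\delta<1$. Bounding growing buffers by $\epsilon_{\max}$ led [2] to insert the factors $\sqrt{\ln T}$ and $\sqrt{T\ln T}$. By (14), $\Delta=O(\sigma)$ uniformly in $T$ whenever $\epsilon_t/\sigma$ is bounded by a fixed polynomial in $t$, with or without arrivals. For such buffers neither factor is needed.

**Theorem 2 in [1].** Here $\delta=1$ and bandits arrive. For $\epsilon_{\max}=O(\sqrt T\sigma)$, the estimate in [2] is $\Delta=O(T^{3/2}\sigma)$. Corollary 1 gives $O(T^{5/2}\sigma)$, and this order is attained by Example 1, scaled by $\theta$, with $\epsilon_t=\sigma\sqrt t\le\theta$. By Theorem 4, the smaller estimate does hold if the passive matrix has one recurrent class and $b_{\max}/b_{\min}$ is bounded.

**Proposition 3 in [1].** Here bandits may leave. Suppose that each does so with probability at least $1-\alpha>0$ per period, whatever its state and action. Representing departure by a free absorbing state gives (6). Then (14) restores the original bound (1), with $M=c_{\max}/(1-\alpha)+\phi$.

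## References

[1] Zayas-Cabán, G., Jasin, S., and Wang, G. (2019). An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Adv. Appl. Prob.* **51**, 745–772.

[2] Zayas-Cabán, G., Liang, J., Jasin, S., and Wang, G. (2023). An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits: Corrigendum. *Adv. Appl. Prob.* **55**, 1075–1083.

[3] Mangasarian, O. L. and Shiau, T.-H. (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.* **25**, 583–595.

[4] Ghosh, A., Nagaraj, D., Jain, M., and Tambe, M. (2023). Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. In *Proc. AAMAS 2023*. arXiv:2211.00112.

[5] Brown, D. B. and Zhang, J. (2025). Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operat. Res.* doi:10.1287/opre.2022.0601.

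[6] Gast, N. and Narasimha, D. (2025). Model predictive control is almost optimal for restless bandits. In *Proc. COLT 2025*. arXiv:2410.06307.

[7] Kalyanasundaram, B. and Pruhs, K. R. (2000). An optimal deterministic algorithm for online $b$-matching. *Theoret. Comput. Sci.* **233**, 319–325.

[8] Banerjee, S., Deo-Campo Vuong, R. N., and Kleinberg, R. (2026). Water-filling is universally minimax optimal. Preprint, arXiv:2603.26893.

[9] Hong, Y., Xie, Q., Chen, Y., and Wang, W. (2023). Restless bandits with average reward: breaking the uniform global attractor assumption. In *Advances in Neural Information Processing Systems* **36**.

[10] Oliveira, R. I. (2012). On the coalescence time of reversible random walks. *Trans. Amer. Math. Soc.* **364**, 2109–2128.

[11] Sousi, P. and Winkler, P. (2012). Mixing times and moving targets. arXiv:1210.5236.
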